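\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\wh}{\widehat}
\newcommand{\Bpr}{\mathcal{B}_{\mathrm{pr}}}

\begin{document}
\title{\textbf{One bias identity for omnibus sensitivity analysis of externally controlled trials with intercurrent events}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-arm trial with external controls can mislead when the controls are not exchangeable with the trial participants, or when outcomes are lost after intercurrent events. Gao, Zhang and Yang (2025) describe these problems by three exponential tilts. Their main theorem expands an estimator of the treatment effect into an average of efficient influence functions and a second-order remainder. This paper gives a short proof. The estimator is rewritten as three ordinary augmented odds-weighting steps, and its exact bias follows from one change of measure for each step. The same identity yields the efficient influence function, without differentiating any nuisance function. It also shows that the remainder bound is false as printed, because a term involving the response propensity of the controls is missing. We prove the bound with that term restored, under a boundedness condition that the original proof uses implicitly, and show by examples that neither amendment can be omitted. Root-$N$ normality and efficiency at the usual $o_P(N^{-1/4})$ nuisance rates are unaffected.
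\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Why revisit the tilting estimator}

In an externally controlled trial, three outcome distributions are unobserved. They belong to treated patients who have an intercurrent event, to controls who have one, and to trial participants had they gone untreated. \citet{gao2025}, henceforth GZY, tie each of these to another outcome distribution by an exponential tilt and construct an estimator of the treatment effect for fixed tilts. Their main result, Theorem~4, is an asymptotic expansion of this estimator with a bound on the remainder. We refer throughout to their arXiv version of March 2025.

The difficulty lies in the control group, where two tilts are composed. GZY decompose the tangent space and differentiate a ratio of sums of products of regression functions. A second long calculation expands the resulting expression at estimated nuisance functions and collects the terms that cancel.

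\subsection{Considerations with the printed statement}

The theorem cannot be proved exactly as printed. Its bound is zero whenever all the outcome regressions are exact, yet the estimator can then have a bias much larger than $N^{-1/2}$. The missing term is $\epsilon_0(\epsilon_0+\epsilon_S)$, where $\epsilon_0$ and $\epsilon_S$ are the errors in the controls' odds of an intercurrent event and in the odds of trial participation. The unspecified constants in the bound also require some control of the tilted moments, which is not among the listed conditions. We make these two amendments and give a counterexample to the statement without either one. The estimator and the model are unchanged.

\subsection{One identity for the bias and the influence function}

Our proof rests on the observation that the complicated control term is an ordinary augmented weighting formula, applied to a tilted residual in place of the outcome. Once it is written this way, each tilt contributes one product to the bias, by a one-line calculation (Lemma~\ref{lem:bias}). This lemma replaces both of the long calculations above. From outside the paper, the proof of the expansion uses only the standard characterization of Donsker classes.

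Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:tilting} states the results, with the main one as Theorem~\ref{thm:main}. Section~\ref{sec:necessary} treats the two amendments, and Section~\ref{sec:discussion} closes with a discussion. The Appendix contains all proofs.

\section{Related Works}\label{sec:related}

Augmented weighting under a known selection-bias function goes back to \citet{rotnitzky1998}, \citet{scharfstein1999} and \citet{robins2000}. The cancellation that we use for each tilt is the double robustness calculation of that literature. Applying such steps in sequence is also an established idea; \citet{vansteelandt2007} use it for repeated outcomes with nonignorable nonresponse.

For a single tilt, \citet{nabi2024} obtain the efficient influence function and an exact product formula for the remainder. Theirs is the closest precedent for Lemma~\ref{lem:bias}. The first of our three products is essentially their formula, and it appears in GZY's proof as well. \citet{dahabreh2022} place the tilt between a trial and a target population and discuss the corresponding odds of selection. \citet{xu2026} combine a tilt with outcomes that are missing at random. These three papers do not compose two tilts, and we know of no proof of GZY's theorem other than the original argument.

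Reading an influence function off a second-order expansion is likewise a known device; see \citet{kennedy2023} and, for a general account, \citet{chen2026}. What we add is the reduction of GZY's estimator to nested form, the short proof that results, and the correction of the bound.

\section{Single-arm trial data with external controls: setup}\label{sec:setup}

Let $X$ be the covariates. Trial participants have $S=1$ and are treated, while external controls have $S=0$ and are not. By consistency the outcome is $Y=Y(S)$. It is recorded only when there is no intercurrent event, indicated by $R=1$. We observe $N$ independent copies of $V=(X,S,R,RY)\sim P$, of which $N_{\mathcal R}$ have $S=1$. Put $p=P(S=1)$. The estimand is
\[
\tau=\E\{Y(1)-Y(0)\mid S=1\},
\]
where both potential outcomes are integrable given $S=1$.

Write $(\alpha,\beta,\gamma)$ for the fixed sensitivity parameters that GZY call $(\gamma_{R_1},\gamma_{R_0},\gamma_S)$, and put $W_t=\exp(tY)$. Table~\ref{tab:notation} lists the functions of $X$ that we need. The propensities lie in $(0,1)$, and the conditional moments exist.

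\begin{table}[ht]
\centering
\small
\caption{\label{tab:notation}(A) Nuisance functions and (B) quantities computed from them}
\begin{tabular}{ll}
\toprule
(A) Propensities & $\pi_S=P(S=1\mid X)$, \quad $\pi_s=P(R=1\mid X,S=s)$ for $s=0,1$\\
Trial moments & $(b_*,c_*)=\E\{(YW_\alpha,W_\alpha)\mid X,S=1,R=1\}$\\
Control moments & $(b_t,c_t)=\E\{(YW_t,W_t)\mid X,S=0,R=1\}$ for $t\in T=\{\beta,\gamma,\beta+\gamma\}$\\
\midrule
(B) Odds & $q_S=\pi_S/(1-\pi_S)$, \quad $q_s=(1-\pi_s)/\pi_s$ for $s=0,1$\\
Composite moments & $d=\pi_0b_\gamma c_\beta+(1-\pi_0)b_{\beta+\gamma}$, \quad $e=\pi_0c_\gamma c_\beta+(1-\pi_0)c_{\beta+\gamma}$\\
Means & $u=b_*/c_*$, \quad $m=d/e$, \quad $v=(b_{\beta+\gamma}-mc_{\beta+\gamma})/c_\beta$\\
Weights & $a_1=q_1/c_*$, \quad $a_0=q_0/c_\beta$, \quad $a_S=q_Sc_\beta/e$\\
\bottomrule
\end{tabular}
\end{table}

Let $\eta$ collect the functions in part (A). A \emph{working value} $\wh\eta$ is any such collection with propensities in $(0,1)$ and positive $c$'s; it need not come from a distribution. A hat on any other function means that it is computed from $\wh\eta$ by the same formula. Integrals under $P$ and $L_2(P)$ norms $\|\cdot\|$ treat $\wh\eta$ as fixed. We write $Pf=\int f\,dP$, and $\PN$ is the empirical measure.

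\section{Sensitivity analysis under tilting models}\label{sec:tilting}

\subsection{The model and the estimator}

To tilt a law $F$ by $t$ is to replace $dF(y)$ by $\exp(ty)\,dF(y)$ and renormalize.

\begin{model}[GZY]\label{model}
Conditionally on $X$:
\begin{enumerate}
\item[(i)] the law of $Y$ given $S=1,R=0$ is its law given $S=1,R=1$, tilted by $\alpha$;
\item[(ii)] the law of $Y$ given $S=0,R=0$ is its law given $S=0,R=1$, tilted by $\beta$;
\item[(iii)] the law of $Y(0)$ given $S=1$ is its law given $S=0$, tilted by $\gamma$.
\end{enumerate}
\end{model}

The model only specifies laws of unobserved outcomes, so it leaves $P$ unrestricted. GZY's two augmentation terms are
\[
g=\frac{W_\alpha(Y-u)}{c_*},\qquad
h=\frac{L(b_\gamma,b_{\beta+\gamma},YW_\gamma)-m\,L(c_\gamma,c_{\beta+\gamma},W_\gamma)}{e},
\]
where $L$ is the linear form
\[
L(z,z',Z)=(R-\pi_0)(zc_\beta-z')+R\{z(W_\beta-c_\beta)+(c_\beta+q_0W_\beta)Z\}.
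\]
In their notation the two values of $L$ are $(R-\pi_0)m_1+Rm_3$ and $(R-\pi_0)m_2+Rm_4$. Put
\[
\psi=S\{RY+(1-R)u+Rq_1g\}-Sm-(1-S)q_Sh .
\]
Their influence function $\phi^t_{\mathrm{eff}}$ and their estimator $\wh\tau^{\,t}$ are then
\[
\phi=\frac{\psi-S\tau}{p},\qquad \wh\tau=\frac1{N_{\mathcal R}}\sum_{i=1}^N\wh\psi(V_i).
\]

\subsection{Identification, efficient influence function and expansion}

Theorems~\ref{thm:id} and \ref{thm:eif} below are GZY's Theorems 2 and 3. We prove them here too, so that nothing is borrowed.

\begin{theorem}[Identification]\label{thm:id}
Under Model~\ref{model}, $u=\E(Y\mid X,S=1,R=0)$ and $m=\E\{Y(0)\mid X,S=1\}$. Consequently $\tau=\E\{RY+(1-R)u-m\mid S=1\}$.
\end{theorem}

The next lemma is the core of the paper. Let $\rho_j=\wh a_j/a_j-1$, for $j\in\{1,0,S\}$, be the relative errors of the three weights.

\begin{lemma}[Exact bias]\label{lem:bias}
Under Model~\ref{model}, every fixed working value satisfies
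\[
\E(\wh\psi\mid X)=\E[S\{Y(1)-Y(0)\}\mid X]+D,
\]
where, with $\Delta=(b_{\beta+\gamma}-\wh m c_{\beta+\gamma})/c_\beta-(\wh b_{\beta+\gamma}-\wh m\wh c_{\beta+\gamma})/\wh c_\beta$,
\begin{equation}\label{eq:D}
D=\pi_S(1-\pi_1)\,\rho_1\,(u-\wh u)-\pi_S\,\rho_S\,(m-\wh m)-(1-\pi_S)(1-\pi_0)\,\wh a_S\,\rho_0\,\Delta .
\end{equation}
\end{lemma}

Each tilt thus contributes the error of a weight times the error of a mean. Perturbing the distribution while holding the working value fixed gives the influence function.

\begin{theorem}[Efficient influence function]\label{thm:eif}
Under Model~\ref{model}, if $P\psi^2<\infty$, then $\phi$ is the efficient influence function of $\tau$.
\end{theorem}

Holding the distribution fixed and estimating the working value gives the expansion.

\begin{assumption}\label{ass}
For a constant $K$:
\begin{enumerate}
\item[(C1)] every component of $\wh\eta-\eta$ has norm $o_P(1)$;
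\item[(C2)] a $P$-Donsker class contains $\psi$ and, with probability tending to one, $\wh\psi$;
\item[(C3)] the propensities and their estimates lie in $[1/K,\,1-1/K]$;
\item[(C4)] the $b$'s and their estimates lie in $[-K,K]$, and the $c$'s and their estimates lie in $[1/K,K]$.
\end{enumerate}
\end{assumption}

Conditions (C1)--(C3) are GZY's, with (C2) worded to include the estimated function, to which they apply it. Condition (C4) makes explicit the boundedness behind the constants $C_1,\dots,C_{10}$ in their proof. It does not require $Y$ to be bounded. Define $\epsilon_j=\|\wh q_j-q_j\|$ for $j\in\{1,0,S\}$, and
\[
\epsilon_{b*}=\|\wh b_*-b_*\|,\quad \epsilon_{c*}=\|\wh c_*-c_*\|,\quad
\epsilon_b=\sum_{t\in T}\|\wh b_t-b_t\|,\quad \epsilon_c=\sum_{t\in T}\|\wh c_t-c_t\| .
\]

\begin{theorem}[Asymptotic expansion]\label{thm:main}
Under Model~\ref{model} and (C1)--(C3),
\begin{equation}\label{eq:expansion}
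\wh\tau=\tau+\frac1N\sum_{i=1}^N\phi(V_i)+\Rem+o_P(N^{-1/2}),\qquad \Rem=\frac{N}{N_{\mathcal R}}\,PD .
\end{equation}
If (C4) also holds, then $|\Rem|\le C\mathcal B$ with probability tending to one, where $C$ depends only on $K$ and
\begin{equation}\label{eq:bound}
\mathcal B=(\epsilon_1+\epsilon_{c*})(\epsilon_{b*}+\epsilon_{c*})
+(\epsilon_S+\epsilon_0+\epsilon_c)\bigl(\epsilon_b+\epsilon_c+1_{\{\beta\ne0\}}\,\epsilon_0\bigr).
\end{equation}
If moreover $\mathcal B=o_P(N^{-1/2})$, then $N^{1/2}(\wh\tau-\tau)$ converges in law to $\mathcal N(0,P\phi^2)$, and the efficiency bound is attained.
\end{theorem}

\begin{remark}[Comparison with the printed bound]\label{rem:compare}
GZY's Theorem 4 asserts the expansion \eqref{eq:expansion} with a remainder bounded by a multiple of
\[
\Bpr=(\epsilon_1+\epsilon_{c*})(\epsilon_{b*}+\epsilon_{c*})+\epsilon_b(\epsilon_0+\epsilon_S+\epsilon_c)+(\epsilon_S+\epsilon_c)(\epsilon_c+\epsilon_b).
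\]
Multiplying out \eqref{eq:bound} and using $2\epsilon_0\epsilon_c\le\epsilon_0^2+\epsilon_c^2$ gives
\begin{equation}\label{eq:compare}
\mathcal B\le 2\{\Bpr+\epsilon_0(\epsilon_0+\epsilon_S)\}.
\end{equation}
Under Assumption~\ref{ass}, the printed conclusion therefore holds whenever the added term is $O_P(\Bpr)+o_P(N^{-1/2})$. This is so in each of the following cases:
\begin{itemize}
\item $\epsilon_0$ and $\epsilon_S$ are $o_P(N^{-1/4})$;
\item $\epsilon_0=O_P(N^{-1/2})$, as with a correct parametric model for $\pi_0$;
\item $\epsilon_0=O_P(\epsilon_b)$.
\end{itemize}
When all three sensitivity parameters vanish, the $c$'s are known to equal one. Then $\mathcal B=\epsilon_1\epsilon_{b*}+(\epsilon_S+\epsilon_0)\epsilon_b$, which is GZY's bound for the primary analysis.
\end{remark}

\section{Necessity of the two amendments}\label{sec:necessary}

\begin{proposition}\label{prop}
In each of the following situations, there are a distribution obeying Model~\ref{model} and a sequence of working values for which $N^{1/2}|\wh\tau-\tau|\to\infty$ in probability.
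\begin{enumerate}
\item[(a)] Conditions (C1)--(C4) hold and $\Bpr=0$. In this example $|PD|$ is of exact order $\epsilon_0(\epsilon_0+\epsilon_S)$.
\item[(b)] Conditions (C1)--(C3) hold and $\mathcal B=\Bpr=o(N^{-1/2})$.
\end{enumerate}
\end{proposition}

Part (a) shows that the added term in \eqref{eq:compare} is needed. The term is lost in the last step of GZY's bound on the control part. There the errors of $\wh d$ and $\wh e$ are charged to $\wh b$ and $\wh c$ alone, although $d$ and $e$ also involve $\pi_0$, and a product of order $\epsilon_0\epsilon_c$ from the preceding line is dropped. Part (b) shows that (C4) cannot simply be deleted from either bound. Without it, one still has the expansion \eqref{eq:expansion} and the exact formula \eqref{eq:D}.

\section{Discussion}\label{sec:discussion}

The efficiency and the asymptotic behavior of the tilting estimator both follow from one exact identity. That identity also describes the robustness of the estimator. The bias vanishes when the three weights $a_1,a_0,a_S$ are correct, whatever the estimates of the $b$'s. On the other hand, when $\beta\neq0$, correct outcome regressions need not protect against a wrong model for $\pi_0$, because $\pi_0$ enters the counterfactual mean $m$. An analyst who varies $\beta$ should therefore model intercurrent events among the external controls as carefully as the outcomes.

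\appendix
\section*{Appendix}
\section{Proofs}

Write $\E_x$ for expectation given $X=x$. Under $\E_x$, all functions of $X$ are constants.

\subsection{Proof of Theorem \ref{thm:id}}

The formula for $u$ is Model~\ref{model}(i). Splitting on $R$ and using Model~\ref{model}(ii) gives
\[
\E(W_\gamma\mid X,S=0)=\pi_0c_\gamma+(1-\pi_0)\frac{c_{\beta+\gamma}}{c_\beta}=\frac{e}{c_\beta},
\]
and in the same way $\E(YW_\gamma\mid X,S=0)=d/c_\beta$. By Model~\ref{model}(iii), $\E\{Y(0)\mid X,S=1\}$ is the ratio $d/e=m$. The formula for $\tau$ follows by iterated expectation.\qed

\subsection{Proof of Lemma \ref{lem:bias}}

\paragraph{Step 1: the nested form.}
This step is algebra and applies to any working value, so we omit the hats. Put $U=W_\gamma(Y-m)$. The equation $d-me=0$ says that $b_\gamma-mc_\gamma=-q_0v$. Since $L$ is linear, $eh=L(-q_0v,\,c_\beta v,\,U)$. Using $1+q_0=1/\pi_0$, we get
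\[
\frac{eh}{c_\beta}=\Bigl(1-\frac{R}{\pi_0}\Bigr)v+R\{q_0v+U+a_0W_\beta(U-v)\}
=RU+(1-R)v+Ra_0W_\beta(U-v).
\]
Hence $\psi=SA_1-Sm-(1-S)a_SA_0$, where $A_1$ and $A_0$ have the same shape:
\[
A_1=RY+(1-R)u+Ra_1W_\alpha(Y-u),\qquad
A_0=RU+(1-R)v+Ra_0W_\beta(U-v).
\]

\paragraph{Step 2: three changes of measure.}
The normalizing constants of the three tilts are $c_*$, $c_\beta$ and $e/c_\beta$. So Model~\ref{model} says that, for every $f$ that is nonnegative or makes either side integrable,
\begin{equation}\label{eq:tilts}
\begin{aligned}
\E_x\{a_1SRW_\alpha f(Y)\}&=\E_x\{S(1-R)f(Y)\},\\
\E_x\{a_0(1-S)RW_\beta f(Y)\}&=\E_x\{(1-S)(1-R)f(Y)\},\\
\E_x\{a_S(1-S)W_\gamma f(Y)\}&=\E_x[Sf\{Y(0)\}].
\end{aligned}
\end{equation}
Replacing $a_j$ by $\wh a_j$ multiplies the corresponding line by $1+\rho_j$. Apply the three lines with $f(Y)$ equal to $Y-\wh u$, $\wh U-\wh v$ and $Y-\wh m$, respectively:
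\begin{align*}
\E_x(S\wh A_1)&=\E_x\{SY(1)\}+\rho_1\E_xZ_1, & Z_1&=S(1-R)(Y-\wh u),\\
\E_x\{(1-S)\wh a_S\wh A_0\}&=\E_x\{(1-S)\wh a_S\wh U\}+\rho_0\E_xZ_0, & Z_0&=\wh a_S(1-S)(1-R)(\wh U-\wh v),\\
\E_x\{S\wh m+(1-S)\wh a_S\wh U\}&=\E_x\{SY(0)\}+\rho_S\E_xZ_S, & Z_S&=S\{Y(0)-\wh m\}.
\end{align*}
Subtracting the last two equations from the first gives the lemma with
\begin{equation}\label{eq:DZ}
D=\rho_1\E_xZ_1-\rho_S\E_xZ_S-\rho_0\E_xZ_0 .
\end{equation}
By Theorem~\ref{thm:id}, $\E_xZ_1=\pi_S(1-\pi_1)(u-\wh u)$ and $\E_xZ_S=\pi_S(m-\wh m)$. By Model~\ref{model}(ii), $\E_xZ_0=(1-\pi_S)(1-\pi_0)\wh a_S\Delta$. Thus \eqref{eq:DZ} is \eqref{eq:D}.\qed

\subsection{Proof of Theorem \ref{thm:eif}}

Lemma~\ref{lem:bias} with $\wh\eta=\eta$ gives $P\psi=p\tau$, so $P\phi=0$. Let $\ell(V)$ be bounded with mean zero, let $dP_\theta=(1+\theta\ell)\,dP$, and let $\tau_\theta$ be the effect that Model~\ref{model} assigns to $P_\theta$.

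Uniformly in $x$, passing from $P$ to $P_\theta$ multiplies the conditional mean of any nonnegative function of $V$ by $1+O(\theta)$. The weights $a_j$ are formed from such means by sums, products and quotients, so they change by factors of the same form. By \eqref{eq:tilts}, so do the three right-hand sides there, for $f\ge0$.

Now apply Lemma~\ref{lem:bias} with $P_\theta$ as the truth and the nuisance functions $\eta$ of $P$ as the working value. Then $\rho_j=O(\theta)$ uniformly. Each $Z_j$ has conditional mean zero under $P$. Splitting it into positive and negative parts shows that its conditional mean under $P_\theta$ is $O(\theta)\,\E_x|Z_j|$. These variables are integrable under $P$, because
\[
\E|Z_1|\le2\E|SY(1)|,\qquad \E|Z_S|\le2\E|SY(0)|,\qquad \E|Z_0|\le2\E|(1-S)a_SU|=2\E|Z_S| .
\]
Hence \eqref{eq:DZ} gives $P_\theta\psi=P_\theta(S=1)\,\tau_\theta+O(\theta^2)$, and therefore
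\[
P_\theta(S=1)(\tau_\theta-\tau)=P_\theta(\psi-S\tau)+O(\theta^2)=\theta\,p\,P(\phi\ell)+O(\theta^2).
\]
The derivative of $\tau_\theta$ at zero is thus $P(\phi\ell)$. The scores $\ell$ are dense in the mean-zero subspace of $L_2(P)$. So $\phi$ is a gradient lying in the closure of the tangent set, which is the definition of the efficient influence function \citep[Section~25.3]{vdv1998}.\qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: the expansion.}
Lemma~\ref{lem:bias} gives $P(\wh\psi-\psi)=PD$, so
\[
\frac{N_{\mathcal R}}{N}(\wh\tau-\tau)=\PN(\wh\psi-S\tau)=p\,\PN\phi+PD+(\PN-P)(\wh\psi-\psi).
\]
Since $N_{\mathcal R}/N\to p$ and $\PN\phi=O_P(N^{-1/2})$, it remains to show that the last term is $o_P(N^{-1/2})$.

A Donsker class $\mathcal F$ has two standard properties \citep[Section~2.1.2]{vdvw1996}. First, $\{f-Pf:f\in\mathcal F\}$ is totally bounded in $L_2(P)$. Second, for every $r_N\downarrow0$, the supremum of $N^{1/2}|(\PN-P)(f-f')|$ over $f,f'\in\mathcal F$ with $\var(f-f')\le r_N$ tends to zero in outer probability.

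By the second property and (C1), it suffices to show that $\var(\psi_k-\psi)\to0$ for any deterministic working values with $\|\eta_k-\eta\|\to0$ and $\psi_k\in\mathcal F$. Every subsequence has a further subsequence along which $\eta_k\to\eta$ almost everywhere, and hence $\psi_k\to\psi$ almost everywhere. By the first property, we may also arrange that $\psi_k-P\psi_k$ converges in $L_2(P)$ and almost everywhere. Its limit can differ from $\psi$ only by a constant, so $\var(\psi_k-\psi)\to0$ along this subsequence. This proves \eqref{eq:expansion}.

\paragraph{Step 2: the bound.}
Let $\delta_1,\delta_0,\delta_S,\delta_{b*},\delta_{c*},\delta_b,\delta_c$ be the pointwise errors, defined like the $\epsilon$'s with absolute values in place of norms. Under (C3) and (C4), the true and estimated values of $(q,b,c)$ lie in a fixed compact box. On that box, the entries of Table~\ref{tab:notation}(B) are rational functions with nonvanishing denominators, so they are bounded and Lipschitz. The $a_j$ are also bounded away from zero. Noting which arguments each function involves, we obtain, with constants depending only on $K$,
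\begin{gather*}
|\rho_1|\lesssim\delta_1+\delta_{c*},\qquad |u-\wh u|\lesssim\delta_{b*}+\delta_{c*},\qquad
|\rho_S|+|\rho_0|\lesssim\delta_S+\delta_0+\delta_c,\\
|\Delta|\lesssim\delta_b+\delta_c,\qquad |m-\wh m|\lesssim\delta_b+\delta_c+1_{\{\beta\neq0\}}\,\delta_0 .
\end{gather*}
For $\Delta$, the same bounded number $\wh m$ appears in both of its terms. For $m$, the formula $d/e$ reduces to $b_\gamma/c_\gamma$ when $\beta=0$. Inserting these estimates in \eqref{eq:D} and applying the Cauchy--Schwarz inequality gives $|PD|\lesssim\mathcal B$. Finally, $N/N_{\mathcal R}\le2K$ with probability tending to one. The last assertion of the theorem follows from the central limit theorem and Theorem~\ref{thm:eif}.\qed

\subsection{Proof of Proposition \ref{prop}}

In both examples the true propensities are all $1/2$, and every nuisance function not mentioned is given its true value. By \eqref{eq:expansion}, it suffices to verify the stated conditions and to show that $N^{1/2}|PD|\to\infty$.

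\paragraph{Part (a).}
Take no covariates, let $Y$ be Bernoulli$(1/2)$ given $R=1$ in both groups, and let $\beta=\gamma=\log3$. Then $c_\beta=c_\gamma=2$, $c_{\beta+\gamma}=5$, $b_\gamma=3/2$ and $b_{\beta+\gamma}=9/2$. Set $\wh\pi_0=1/2+\xi$ and $\wh q_S=1+\zeta$, with $\xi=N^{-1/8}/4$ and any $\zeta=\zeta_N\to0$ in $[0,1]$. Conditions (C1)--(C4) hold; for (C2), note that $V$ takes finitely many values and $\wh\psi$ is uniformly bounded.

All the $b$'s and $c$'s are exact, so $\Bpr=0$ and $\rho_1=\Delta=0$. Also $\wh e=9/2-\xi$ and $\wh m=3/2-3/\wh e$, which gives
\[
\rho_S=\frac{9\zeta+2\xi}{9-2\xi},\qquad m-\wh m=\frac{4\xi}{3(9-2\xi)},\qquad
PD=-\frac{2\xi(9\zeta+2\xi)}{3(9-2\xi)^2}.
\]
Here $\epsilon_0=4\xi/(1+2\xi)$ and $\epsilon_S=\zeta$. Thus $|PD|\asymp\epsilon_0(\epsilon_0+\epsilon_S)\gtrsim N^{-1/4}$.

\paragraph{Part (b).}
Let $P(X=j)=2^{-j}$ for $j\ge1$, and let $Y(1)=-X$, $Y(0)=0$ and $\alpha=1$. Then $c_*=\exp(-X)$ and $u=-X$. With $k=\lceil(\log_2N)/4\rceil$, set $\wh c_*=2c_*$ on $\{X=k\}$ and $\wh c_*=c_*$ elsewhere. On that event $\rho_1=-1/2$ and $u-\wh u=-k/2$. Therefore
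\[
PD=\frac{k\,2^{-k}}{16}\gtrsim N^{-1/4},\qquad
\mathcal B=\Bpr=\epsilon_{c*}^2=2^{-k}\exp(-2k)\le8^{-k}\le N^{-3/4}.
\]
Conditions (C1) and (C3) are clear. For (C2), we have $\psi=-SX\in L_2(P)$ and $\wh\psi=\psi+f_k$ with $|f_k|\le k\,1_{\{X=k\}}$. A sequence of functions with summable variances is Donsker \citep[Theorem~2.13.1]{vdvw1996}. Hence $\{0,f_1,f_2,\dots\}$ is Donsker, and so is its translate by $\psi$.\qed

\end{document}
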